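\documentclass[jcp,amsmath,amssymb,nofootinbib,preprint]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Path entropy maximization with data of any order from a restartable source:
asymptotic time homogeneity and arbitrarily slow loss of memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Path entropy maximization turns data on $n+1$ consecutive times into a Markov process of order $n$. Many measurements, such as a correlation function at all lags or the full statistics of several signals, have no finite order. We treat exact multi-time data of any order from a stationary finite-state source that is \emph{restartable}. This class includes Markov chains with positive transition probabilities, noisy observations of them, and all positive processes with exponentially fading memory. For all such data the stationary entropy maximizer is unique and forgets its past. If the data are imposed at every time in a finite window, the inferred transition probabilities differ from time-homogeneous ones by a total relative entropy that is bounded independently of the window and of what was measured. The loss of memory, however, has no rate. For one fixed positive Markov chain, suitably chosen data of unbounded order yield maximizers that mix arbitrarily slowly, with long-range correlations in a signal that is white noise in the source.
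\end{abstract}

\maketitle

\section{Introduction}

A master equation is usually obtained by simplifying a microscopic dynamics. It can also be inferred: among all path distributions that reproduce the measurements, one selects the distribution of greatest entropy~\cite{jaynes,review}. Ge \emph{et al.}~\cite{ge} showed that transition counts select a Markov chain. Lee and Press\'e~\cite{LP} showed that constraints on $n+1$ consecutive times select a Markov process of order $n$. For $n=1$ and linear constraints, they used the Perron--Frobenius theorem to show that the transition probabilities become independent of time in a long window. They asked whether the same holds at higher order, and proposed the method as a general source of extensions of the master equation.

For fixed $n$ and time-averaged linear constraints, one can take blocks of $n$ states as new states and use an ordinary transfer matrix~\cite{JH,CCC}. Uniqueness at fixed order has recently been studied by Kiriukhin~\cite{kir}. The harder case is that of data with no finite order. There are then infinitely many Lagrange multipliers, with no evident bound on their size or range, and long-range interactions can produce phase transitions even on a line. Earlier work on prescribed correlation functions treats finite systems~\cite{KLS} or small densities and correlations~\cite{koralov}. Entropy maximization with the complete law of a signal prescribed appears in Refs.~\cite{PQS,OMN}.

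We consider any collection of multi-time probabilities, finite or infinite, and more general linear data described in Sec.~II. The data are exact and are imposed at every time. They come from a stationary finite-state source that is \emph{restartable}, meaning that it can be represented as some stationary process started afresh at a positive rate. Every positive process with exponentially fading memory has this property, however strong its correlations. Under these assumptions we prove four things. 1) The stationary maximizer is unique, its past and future share a finite amount of information, and it forgets its past (Theorem~\ref{T1}). 2) The maximizer in a finite window is time-homogeneous, to any given accuracy, at all but a bounded number of times (Theorem~\ref{T2}). 3) For data of finite order from a source with no forbidden words, this holds at every time far from the ends (Theorem~\ref{T2}). 4) No rate of forgetting holds for all data, even when the source is one fixed Markov chain with positive transition probabilities (Theorem~\ref{T3}).

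The first three results answer the question of Ref.~\cite{LP} for these linear data, and extend the answer to unbounded order. The fourth shows that this extension cannot come from a spectral gap, since the maximizer need not mix exponentially. It also shows that entropy maximization can infer long memory from true statements about a system with short memory. We know of no earlier result of either kind for general data.

\section{Data of any order and restartable sources: definitions and notations}

The state $X_t$ at time $t\in\mathbb Z$ takes one of $N$ values, and $X_a^b=(X_a,\dots,X_b)$. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and $h$ for entropy rate.

An \emph{observable} is a real function of finitely many $X_t$. To \emph{freeze} it outside an interval $\Lambda$ is to substitute fixed states for all $X_t$ with $t\notin\Lambda$. A \emph{data set} is a linear space $V$ of observables that contains the constants and is closed under time shifts and under freezing. It has \emph{order $n$} if it is spanned by observables that depend on $n+1$ consecutive times.

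For example, suppose that we measure the joint distribution of $f_1(X_{t_1}),\dots,f_k(X_{t_k})$, for arbitrary signals $f_i$ and arbitrary times $t_i$. The functions of these variables and their shifts span a data set. Any sum of data sets, finite or infinite, is again one. The definition therefore covers two-time probabilities at any set of lags, $k$-time probabilities at all separations, and the complete laws of several signals recorded in separate experiments.

The values of the data come from a stationary law $\nu$, the \emph{source}. A law $Q$ for the states in an interval $\Lambda$ \emph{fits} if
\begin{equation}
\av{F}_Q=\av{F}_\nu\quad\text{for all $F\in V$ that depend only on times in $\Lambda$.}
\end{equation}
Mixtures, shifts and restrictions to subintervals of fitting laws also fit. Let $P_T$ be the fitting law on $[1,T]$ of greatest entropy. It is unique by strict concavity. Let $s$ be the greatest entropy rate of a stationary fitting law on $\mathbb Z$. It is attained, because these laws form a nonempty compact set on which $h$ is upper semicontinuous. We call a law attaining it a \emph{stationary maximizer}.

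The source is \emph{restartable at rate $\delta\in(0,1)$} if it arises as follows from some stationary law $\nu_0$. Mark each gap between consecutive times independently with probability $\delta$. Then fill the stretches between marks with independent samples of $\nu_0$. For a word $x$ of length $L$, this says
\begin{equation}
\nu(x)=\sum_{S}\delta^{|S|}(1-\delta)^{L-1-|S|}\prod_{w\in x/S}\nu_0(w),
\label{restart}
\end{equation}
where $S$ runs over sets of gaps of $x$, and $x/S$ lists the pieces obtained by cutting at $S$. Nothing else is assumed about $\nu_0$.

A stationary Markov chain with one-time law $\pi$ and $p(a\to b)\ge\delta\pi(b)$ is restartable: take for $\nu_0$ the chain with transition probabilities $[p(a\to b)-\delta\pi(b)]/(1-\delta)$. Restartability is preserved when states are lumped together or observed through memoryless noise.

More generally, call $\nu$ \emph{positive with exponentially fading memory} if all words have positive probability and, for some $M<\infty$ and $\theta\in(0,1)$,
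\begin{equation}
\left|\log\frac{\nu(x_{L+1}\mid x_{k+1}^L)}{\nu(x_{L+1}\mid x_1^L)}\right|\le M\theta^{L-k}\qquad(1\le k\le L).
\label{fade}
\end{equation}
Markov chains of any order with positive transition probabilities are examples. To show that such a source is restartable, define
\begin{equation}
Z(x)=\sum_S(-\delta)^{|S|}\prod_{w\in x/S}\nu(w),\qquad \nu_0(x)=\frac{Z(x)}{(1-\delta)^{L-1}}.
\end{equation}
Summing $Z$ over the first or last letter gives $1-\delta$ times its value on the shortened word. So $\nu_0$ is consistent and stationary. Equation~(\ref{restart}) holds because $\sum_{S\subset S'}\delta^{|S|}(-\delta)^{|S'\setminus S|}=0$ for nonempty $S'$. It remains to check that $Z\ge0$.

Fix a path and put $z_L=Z(x_1^L)/\nu(x_1^L)$. Put $\rho_{k,L}=\nu(x_1^k)\nu(x_{k+1}^L)/\nu(x_1^L)$ for $k<L$, and $\rho_{L,L}=0$. By Eq.~(\ref{fade}), the $\rho_{k,L}$ are uniformly bounded, and $|\rho_{k,L+1}-\rho_{k,L}|\le M'\theta^{L-k}$ for a constant $M'\ge1$. Sorting the sets $S$ by their last gap gives $z_L=1-\delta\sum_{k<L}z_k\rho_{k,L}$. Hence $z_1=1$ and
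\begin{equation}
z_{L+1}=z_L-\delta\sum_{k\le L}z_k(\rho_{k,L+1}-\rho_{k,L}).
\end{equation}
Take $\delta=(1-\sqrt\theta)^2/M'$, and suppose that $z_{k+1}\ge\sqrt\theta\,z_k$ for all $k<L$. Then $0<z_k\le\theta^{-(L-k)/2}z_L$, and so
\begin{equation}
z_{L+1}\ge z_L\Big(1-\frac{\delta M'}{1-\sqrt\theta}\Big)=\sqrt\theta\,z_L .
\end{equation}
By induction every $z_L$ is positive, which proves the following.

\begin{lemma}
Every positive source with exponentially fading memory is restartable.
\end{lemma}

Related regeneration constructions for Gibbs states and for chains with long memory are given in Refs.~\cite{lalley,CFF}. The feature needed here is that a stretch between two marks is again a \emph{stationary} sample of the source.

\section{Derivation of an entropy bound by splicing}

In Secs.~III--V, the source is restartable at rate $\delta$, the data set is arbitrary, and
\begin{equation}
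C=\frac{2\log N}{\delta}.
\end{equation}
We first show that fitting laws can be joined together, with every constraint kept exactly, at an entropy cost of at most $C$ for each piece.

Let $\Lambda_1,\Lambda_2,\dots$ be disjoint finite intervals, and let $Q_i$ be a fitting law on $\Lambda_i$. Draw independent samples $Z^i$ from the $Q_i$. Independently, draw a path of the source together with its marks. Among the gaps inside or bordering $\Lambda_i$, find the first and the last that are marked. Let $\Lambda_i'$ be the set of times between them, which is empty if there are fewer than two. The distance from either end of $\Lambda_i$ to the nearest mark is geometric, so
\begin{equation}
\av{|\Lambda_i\setminus\Lambda_i'|}\le 2/\delta .
\label{loss}
\end{equation}
The \emph{spliced path} $X$ equals $Z^i$ on each $\Lambda_i'$, and equals the source path elsewhere.

The law of $X$ fits. To see this, condition on all the sets $\Lambda_i'$. The marks strictly inside $\Lambda_i'$ are still independent with probability $\delta$, and both its ends are marked. By Eq.~(\ref{restart}), the source path on $\Lambda_i'$ has law $\nu$ and is independent of everything outside. Take $F\in V$ and condition also on the states outside $\Lambda_i'$. This freezes $F$ to a member of $V$ that depends only on $\Lambda_i'$, whose mean is the same under $Q_i$ as under $\nu$. Overwriting one interval therefore leaves $\av F$ unchanged. We repeat this for the finitely many intervals on which $F$ depends.

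Suppose that $\Lambda_1,\dots,\Lambda_m$ partition $[1,T]$. The samples $Z^i$ are independent of the marks. Given the marks, they are determined by $X_1^T$ and by their own values on the sets $\Lambda_i\setminus\Lambda_i'$. Equation~(\ref{loss}) then gives
\begin{equation}
H(X_1^T)\ge\sum_{i=1}^m H(Q_i)-mC .
\label{splice}
\end{equation}

Now let $Q$ be any fitting law on $[1,T]$. Tile $\mathbb Z$ with translates of this interval, and splice in independent copies of $Q$. The resulting law fits, has period $T$, and has entropy rate at least $(H(Q)-C)/T$. The average of its $T$ shifts is stationary and fits, and its entropy rate is no smaller. Hence
\begin{equation}
H(Q)\le Ts+C\qquad\text{for every fitting law $Q$ on $[1,T]$.}
\label{bound}
\end{equation}

One consequence will be used twice. Let the splicing depend on a random label $j$ with finitely many values. Suppose that for each $j$ we partition $[1,T]$ into at most three intervals, whose fitting laws have total entropy at least $Ts-2C$. The mixture over $j$ fits, so $H(X_1^T)\le Ts+C$. On the other hand, $H(X_1^T\mid j)\ge Ts-5C$ by Eq.~(\ref{splice}). Therefore
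\begin{equation}
I(j;X_1^T)\le 6C .
\label{label}
\end{equation}

\section{Derivation of a unique stationary process}

We next show that there is only one stationary maximizer. The idea is Landau's domain wall argument against phase coexistence on a line~\cite{SS}. Equation~(\ref{label}) replaces the usual bound on the energy of a wall.

Let $\mu$ be any stationary maximizer. We measure its memory by
\begin{equation}
\Delta_n=H(X_0\mid X_{-n}^{-1})-s,\qquad I_r=I(X_{\le0};X_{>r})\qquad(n,r\ge0).
\end{equation}
Here $\Delta_n\ge0$ is the relative entropy per step between $\mu$ and its best Markov approximation of order $n$. The block entropy $H_L=H(X_1^L)$ satisfies $H_L-Ls=\sum_{n<L}\Delta_n$. Equation~(\ref{bound}) thus bounds the excess entropy~\cite{CF}:
\begin{equation}
I_0=\lim_{L\to\infty}(2H_L-H_{2L})=\sum_{n\ge0}\Delta_n\le C .
\label{excess}
\end{equation}

We claim that the tail $\sigma$-field $\bigcap_r\sigma(X_{>r})$ is trivial. For every stationary finite-state process, the past and future tail fields agree up to null sets~\cite{RS}. Any finite partition into tail events therefore has entropy at most $I_0$. Since $I_0$ is finite, the tail field is purely atomic. The shift permutes its atoms and preserves their probabilities, so each atom has a finite period.

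Suppose that an atom $B$, of period $p$, has probability $\alpha\in(0,1)$. Choose events $B_m$, depending on $X_{-m}^m$, with $\mu(B\triangle B_m)\to0$. Fix $K$, let $L\ge4m$ be a multiple of $2p$, and put $T=(K+1)L$. For $j$ uniform on $\{1,\dots,K\}$, splice two independent paths of $\mu$ into $[1,jL]$ and $[jL+1,T]$. At each of the $K+1$ times $(k-\frac12)L$, test whether the spliced path, centered at that time, lies in $B_m$.

These times are multiples of $p$, and their windows are far from the ends of both intervals. As $m\to\infty$, the outcomes therefore converge in law to $j$ copies of $\beta_1$ followed by $K+1-j$ copies of $\beta_2$, where $\beta_1,\beta_2$ are independent Bernoulli($\alpha$) variables. This string reveals $j$ if $\beta_1\ne\beta_2$, and says nothing about $j$ otherwise. Equation~(\ref{label}) gives
\begin{equation}
2\alpha(1-\alpha)\log K\le6C,
\end{equation}
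which is false for large $K$. The tail field is trivial.

In particular, every stationary maximizer is mixing and hence ergodic. The average of two different maximizers would be a maximizer that is not ergodic. So $\mu$ is unique.

Finally, a standard martingale argument gives $I_r\to0$. Let $f$ be the density of the joint law of $X_{\le0}$ and $X_{>0}$ with respect to the product of their laws. Under that product, put $f_r=\av{f\mid X_{\le0},X_{>r}}$, so that $I_r=\av{f_r\log f_r}$. Then $f_r\to\av{f\mid X_{\le0}}=1$ in $L^1$. Indeed, the corresponding convergence holds for a function of the past times a function of the future, by tail triviality, and sums of such products are dense. Jensen's inequality gives $-1/e\le f_r\log f_r\le\av{f\log f\mid X_{\le0},X_{>r}}$. These functions are therefore uniformly integrable, and their means tend to zero.

\begin{theorem}\label{T1}
Let a stationary source on $N$ states be restartable at rate $\delta$. Every data set has exactly one stationary maximizer $\mu$. It satisfies $I_0=\sum_n\Delta_n\le2\delta^{-1}\log N$, and $I_r\to0$ as $r\to\infty$.
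\end{theorem}

Rapid mixing of the source would not be enough. Let $X_t=(A_t,B_t)$, where the $A_t$ are independent fair signs and $B_t=A_{t-2}$. Take the smallest data set containing $A_0A_1B_2B_3$. This product equals $1$, and every shorter product of its consecutive factors has mean zero. In a fitting process $A_tB_{t+2}$ does not depend on $t$, so $s\le\log2$. This value is attained both by the source and by the process with $B_t=-A_{t-2}$.

\section{Derivation of time homogeneity}

We now compare the finite-window solution $P_T$ with $\mu$, whose transition probabilities $\mu(\,\cdot\mid X_{<t})$ are the same function of the past at every time.

The restriction of $\mu$ to $[1,T]$ fits. The entropy of $(1-\lambda)P_T+\lambda\mu$ therefore has nonpositive right derivative at $\lambda=0$. This is Csisz\'ar's inequality~\cite{csiszar}, $\av{-\log P_T}_\mu\le H(P_T)$. The chain rule and Eq.~(\ref{bound}) give
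\begin{equation}
\sum_{t=1}^T\Big\langle D\big(\mu(\,\cdot\mid X_{<t})\,\big\|\,P_T(\,\cdot\mid X_1^{t-1})\big)\Big\rangle_\mu
=\av{-\log P_T}_\mu-Ts\le C .
\label{homog}
\end{equation}

The histories in Eq.~(\ref{homog}) are drawn from $\mu$. We also want to control the probabilities under $P_T$ itself. Let $f$ be an observable with $|f|\le1$ and $\av f_\mu=0$, and let $f_t$ be its shift by $t$. Fix $\epsilon>0$. Suppose that the number of times $t$ with $\av{f_t}_{P_T}>\epsilon$ is unbounded as $T$ varies.

Fix $K$. For any $m$, we can find a $T$ and $Km$ such times for which the $f_t$ depend on disjoint intervals. Divide these times into $K$ consecutive groups of $m$. Let $S_k$ be the average of $f_t$ over group $k$, and let $\Lambda_k$ be the smallest interval containing the intervals of that group. For $j$ uniform on $\{1,\dots,K\}$, splice the restriction of $P_T$ into $\Lambda_j$. Splice $\mu$ into the two remaining parts of $[1,T]$.

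We have $H(P_T)\ge Ts$. Subadditivity, with Eq.~(\ref{bound}) applied to the two outer parts, shows that the restriction of $P_T$ to $\Lambda_j$ has entropy at least $|\Lambda_j|s-2C$. So Eq.~(\ref{label}) applies.

Under $P_T$, the event $S_j\ge\epsilon/2$ has probability at least $\epsilon/2$. Under $\mu$, we have $\av{f_0f_t}\to0$, so $\av{S_k^2}\to0$ as $m\to\infty$, uniformly in the choice of times. By Eq.~(\ref{loss}), splicing changes each $S_k$ by $O(1/m)$ in mean absolute value. Choosing the group with the largest $S_k$ therefore identifies $j$ with probability at least $\epsilon/2-o(1)$. Fano's inequality gives
\begin{equation}
\frac\epsilon2\log K-\log2\le6C,
\end{equation}
which is false for large $K$. The same argument applies to $-f$. Hence the number of times at which $|\av{f_t}_{P_T}|>\epsilon$ is bounded in $T$.

For data of finite order we can locate these times. Suppose that $V$ has order $n\ge1$ and that $\nu$ gives every word positive probability. By freezing, a law on a long interval fits exactly when its marginals on $n+1$ consecutive times fit. Both $P_T$ and $\mu$ are Markov of order $n$, since the Markov law with given marginals of this kind has the greatest entropy~\cite{LP}.

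For a law $p$ on $n+1$ consecutive times, let $p^-$ and $p^+$ be its marginals on the first and last $n$ times. Let $\eta(p)$ be the conditional entropy of its last state. The marginal $p^*$ of $\mu$ maximizes $\eta$ among fitting $p$ with $p^-=p^+$. It is strictly positive. Otherwise some history of positive probability would have a forbidden continuation, and mixing in $\nu$ would raise $\eta$ with infinite slope.

Let $g$ denote the transition probabilities of $\mu$. The gradient of $\eta$ at $p^*$ is $-\log g$. The Lagrange condition therefore gives a vector $\psi$ such that every fitting $p$ satisfies
\begin{equation}
\eta(p)=s+\psi\cdot(p^+-p^-)-d(p),
\end{equation}
where $d(p)\ge0$ is the conditional relative entropy of the transition probabilities of $p$ with respect to $g$. Let $p_u$ be the marginal of $P_T$ on $[u-n,u]$. The terms with $\psi$ telescope. So $P_T$ minimizes $\sum_{a<u\le b}d(p_u)$ among consistent sequences of fitting marginals with the same laws on $(a-n,a]$ and $(b-n,b]$.

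Let $t\to\infty$ and $T-t\to\infty$. By the bound on exceptional times, we can choose $a<t<b$ with $b-a\ge n$ and $p_a,p_b\to p^*$. On $(a-n,b]$, consider the signed measure
\begin{equation}
\mu+(P_T-\mu)_{(a-n,a]}\otimes\mu_{(a,b]}+\mu_{(a-n,b-n]}\otimes(P_T-\mu)_{(b-n,b]} .
\end{equation}
It has the required laws at both ends. By freezing, both correction terms give zero mean to every member of $V$ on this interval. Its marginals on $n+1$ consecutive times equal $p^*$, except for at most $2n$ of them. These tend to $p^*$ and so are eventually positive. Using this sequence of marginals as a competitor gives $\sum_{a<u\le b}d(p_u)\to0$. By the chain rule, the relative entropy of $P_T$ with respect to $\mu$ on $(a-n,b]$ tends to zero. In particular $p_t\to p^*$.

\begin{theorem}\label{T2}
Let the source be as in Theorem~\ref{T1}, and let $V$ be any data set.

(a) The sum in Eq.~(\ref{homog}) is at most $2\delta^{-1}\log N$, for every $T$.

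(b) For every observable $f$ and every $\epsilon>0$, the number of shifts $f_t$ within $[1,T]$ for which $|\av{f_t}_{P_T}-\av f_\mu|>\epsilon$ is bounded independently of $T$.

(c) If $V$ has finite order and all words have positive probability under the source, then the transition probabilities of $P_T$ at time $t$ converge to those of $\mu$ as $t\to\infty$ and $T-t\to\infty$.
\end{theorem}

\section{Derivation of arbitrarily long memory from a Markov source}

We now show that $I_r$ and $\sum_{n\ge r}\Delta_n$ can tend to zero as slowly as we please, with the source held fixed.

The construction is a cascade. Two strongly coupled pairs of signs, $u$ and $v$, make the product $uv$ positive on average. This product spans almost twice as long a time as either pair. The data say that a combination of $uv$ and of new pairs at this longer lag has mean zero, as it does in the source. The maximizer meets the constraint by correlating the new pairs, and the step repeats. We place the pairs at rare patterns of an auxiliary sequence, which makes the model exactly solvable.

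\subsection{The data}

For now the state is $X_t=(Y_t,\sigma_t,\sigma_t',\tau_t)$, with $Y_t\in\{0,1\}$ and three tracks of signs. For each level $j\ge0$, we use a law for two signs,
\begin{equation}
\pi_j(u,v)\propto\exp[J_j(u+v)-K_juv],\qquad m_j=\av u_{\pi_j},\qquad w_j=\av{uv}_{\pi_j}.
\label{pair}
\end{equation}
Take $\pi_0(u,v)=\frac14[1+(u+v)/8+uv/128]$. It has this form with $K_0>0$, because $w_0<m_0^2$. Put $e_1=K_0w_0/4$, which lies in $(0,1)$. Fix an integer $n_*$ with $2^{n_*}e_1\ge64$, and define
\begin{equation}
n_0=1,\qquad n_j=n_*+3j\ \ (j\ge1),\qquad r_0=2n_*+8,\qquad r_{j+1}=2r_j-n_j .
\end{equation}
Since $\sum_jn_j2^{-j-1}=(n_*+7)/2$, we have $r_j\ge(n_*+4)2^j>n_j$. In particular the $r_j$ increase.

A \emph{marker of level $j$} is an interval $[a,b]$ with $b-a=n_j$, on which $Y$ equals $1$ at both ends and $0$ in between. For fair independent $Y_t$, its probability is $d_j=2^{-n_j-1}$. To such a marker we attach
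\begin{equation}
u=\sigma_{b-r_j}\sigma_b,\qquad v=\sigma'_a\sigma'_{a+r_j}.
\end{equation}
Let $U_j$, $U_j'$ and $W_j$ be the indicator of the marker times $u$, $v$ and $uv$ respectively, each shifted so that its earliest time is $0$. Their latest times are $r_j$, $r_j$ and $r_{j+1}$.

Let $1\le j_1<j_2<\cdots$ be levels, to be chosen at the end. Put
\begin{equation}
R_i=r_{j_i}\ge4\cdot2^{j_i},\qquad \gamma_i=\sqrt{e_1/R_i},\qquad q_i=2^{-i-1}.
\end{equation}
Let $N_i(t)$ be the indicator that $Y_{t-i}=1$ and $Y_{t-i+1}=\dots=Y_t=0$. Its mean is $q_i$. Define
\begin{equation}
F_j=J_j(U_j+U_j')-K_{j-1}W_{j-1}+\sum_{i:\,j_i=j}\gamma_iN_i(R_i)\tau_0\tau_{R_i},
\label{F}
\end{equation}
with no $W$ term for $j=0$. Let $V$ be the smallest data set that contains every $F_j$ and every observable depending on $Y$ alone.

Each term of $F_j$ is a function of $Y_0^{r_j}$ times a product of signs, with one sign at time $0$ and one at time $r_j$. In time order, these products have the forms $\sigma\sigma$, $\sigma'\sigma'$, $\tau\tau$ and $\sigma\sigma'\sigma\sigma'$. Freezing outside an interval that does not contain $[0,r_j]$ leaves a shorter consecutive part of each product. Such a part is empty or has an odd number of factors from some track.

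Call a stationary law \emph{symmetric} if the $Y_t$ are independent and fair, and the law is unchanged when all signs in any one track are reversed. We have just shown that two symmetric laws agree on $V$ as soon as they agree on every $F_j$.

\subsection{The source}

Let $Y_t,\kappa_t\in\{0,1\}$ and $\tau_t,\zeta_t,\zeta_t'\in\{\pm1\}$ all be independent and fair. Put
\begin{equation}
\sigma_t=\zeta_{t-r_0\kappa_t},\qquad \sigma_t'=\zeta'_{t-r_0\kappa_{t+1}} .
\end{equation}
This defines $\nu_0$. The source $\nu$ is $\nu_0$ restarted at the rate $\delta$ for which $(1-\delta)^{r_0}=\frac12$. It is symmetric, and $Y$ is independent of the signs. The $\tau_t$ are independent and fair. The source does not depend on the levels $j_i$.

Given the $\kappa_t$ and the marks, the three tracks are independent, and two signs in one track are uncorrelated unless their lag is $r_0$. Consider a marker of level $0$, so that $b=a+1$. Under $\nu_0$, the conditional mean of $u$ is $1$ if $(\kappa_{b-r_0},\kappa_b)=(0,1)$, and is $0$ otherwise. That of $v$ is $1$ if $(\kappa_b,\kappa_{b+r_0})=(0,1)$, and is $0$ otherwise. These two events exclude each other. A mark between the two factors of $u$ makes the means of $u$ and $uv$ zero, and likewise for $v$. Thus $\av u_\nu=\av v_\nu=\frac18$ and $\av{uv}_\nu=0$ at level $0$. It follows that
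\begin{equation}
\av{F_0}_\nu=2d_0J_0m_0,\qquad \av{F_j}_\nu=0\quad(j\ge1).
\label{values}
\end{equation}

\subsection{A process that fits}

Given $Y$, we assign to each sign at most one \emph{parent} in its own track. For a marker $[a,b]$ of level $j$, the parent of $\sigma_b$ is $\sigma_{b-r_j}$, and the parent of $\sigma'_a$ is $\sigma'_{a+r_j}$. If $N_i(t)=1$, the parent of $\tau_t$ is $\tau_{t-R_i}$. Other signs have no parent.

For fair independent $Y_t$, every line of ancestors is almost surely finite. Indeed, a parent lies beyond all the values of $Y$ that were read to find it. The value of $Y$ at the parent is thus a fresh fair bit, and one of its two values ends the line.

The \emph{innovation} of a sign is its product with its parent, or the sign itself if it has none. Passing from signs to innovations commutes with time shifts and is invertible for almost every $Y$. The variables $u,v$ of each marker are two of the innovations, and different markers use different innovations.

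Define $\mu$ as follows. The $Y_t$ are independent and fair. Given $Y$, the pair $(u,v)$ at a marker of level $j$ has law $\pi_j$. The innovation $\hat\tau_t$ of $\tau_t$ has law proportional to $e^{\gamma_i\hat\tau_t}$ when $N_i(t)=1$. All remaining innovations are fair, and all these choices are independent. Reversing a track changes only innovations of signs without parents, so $\mu$ is symmetric.

By Eq.~(\ref{values}), $\mu$ fits provided that
\begin{equation}
2d_jJ_jm_j=e_j-c_j\quad(j\ge1),\qquad\text{where } e_j=d_{j-1}K_{j-1}w_{j-1}.
\label{balance}
\end{equation}
Here $c_j=q_i\gamma_i\tanh\gamma_i$ if $j=j_i$, and $c_j=0$ otherwise. This agrees with the earlier definition of $e_1$. Our choice of $\gamma_i$ gives
\begin{equation}
\sum_j2^{j-1}c_j\le e_1/4 .
\label{consume}
\end{equation}

We solve Eq.~(\ref{balance}) recursively, with $K_j=J_j-\sqrt{J_j}$. For couplings related in this way, the weights of $(+,+)$, $(+,-)$, $(-,+)$ and $(-,-)$ in Eq.~(\ref{pair}) are proportional to $1$, $e^{-2\sqrt J}$, $e^{-2\sqrt J}$ and $e^{-4J}$. For $J\ge4$ this gives $\frac12\le m\le1$ and $1-4e^{-2\sqrt J}\le w\le m$. Since $4e^{-2x}\le1/x$, we obtain
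\begin{equation}
\Big(1-\frac2{\sqrt J}\Big)Jm\le Kw\le Jm .
\label{eff}
\end{equation}

Put $E_j=2^{j-1}e_j$. We maintain the inequalities $E_j\le e_1$ and $E_j-2^{j-1}c_j\ge e_1/2$, which hold for $j=1$. The product $Jm$ is continuous in $J$ and runs from $0$ to $\infty$. So Eq.~(\ref{balance}) has a solution, and
\begin{equation}
J_j\ge\frac{e_j-c_j}{2d_j}\ge e_12^{n_j-j}\ge64\cdot4^j .
\end{equation}
Equation~(\ref{eff}) now gives
\begin{equation}
E_j-2^{j-1}c_j-\frac{e_1}{4}\,2^{-j}\le E_{j+1}\le E_j .
\end{equation}
By Eq.~(\ref{consume}), the subtracted terms sum over all levels to at most $e_1/2$. The induction therefore continues, and $\mu$ fits. It also gives $d_jK_j\le d_jJ_j\le e_j\le2^{1-j}e_1$ for $j\ge1$, so that
\begin{equation}
\sum_jd_j(|J_j|+|K_j|)+\sum_iq_i\gamma_i<\infty .
\label{summable}
\end{equation}

\subsection{This process is the maximizer}

Assign each pair $(u,v)$ to the time at which its marker ends, and each other innovation to its own time. Let $\xi_t$ list the innovations assigned to $t$.

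Let $Q$ be any stationary fitting law. Under $Q$ the $Y_t$ are independent and fair. Hence $(Y,\xi)$ is an invertible stationary recoding of $X$, with the same entropy rate. The addition formula $h(Y,\xi)=h(Y)+H(\xi_0\mid\xi_{<0},Y)$ and the Gibbs inequality give
\begin{equation}
h(Q)\le\log2+H_Q(\xi_0\mid Y)\le\log2+\av{-\log\mu(\xi_0\mid Y)}_Q ,
\end{equation}
with equality throughout for $Q=\mu$.

The function $\log\mu(\xi_0\mid Y)$ is the sum of the exponents in the definition of $\mu$ and of a normalization that depends only on $Y$. By Eq.~(\ref{summable}), we may average these terms separately and regroup them. Stationarity then shows that the last mean is
\begin{equation}
\text{constant}-\sum_{j\ge0}\av{F_j}_Q ,
\end{equation}
where the constant depends only on the law of $Y$. This is the same for every fitting $Q$. Hence $h(Q)\le h(\mu)$, and $\mu$ is the unique maximizer of Theorem~\ref{T1}.

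\subsection{Its memory}

Below, $c$ denotes positive constants that depend neither on $i$ nor on the levels $j_i$.

Given $Y$, two signs of the track $\tau$ are uncorrelated if they have no common ancestor. Otherwise their product is a product of independent innovations with positive means. In either case the conditional mean is nonnegative. Keeping only the event $N_i(R_i)=1$ gives
\begin{equation}
\av{\tau_0\tau_{R_i}}_\mu\ge q_i\tanh\gamma_i\ge c\,2^{-i}R_i^{-1/2}.
\label{corr}
\end{equation}

Reversing a single sign $\tau_t$ reverses its own innovation and those of its children. It has at most one child for each $i$, and $\sum_i\gamma_i\le2$. Its conditional odds, given all other variables, therefore lie between $e^{-8}$ and $e^8$. Its conditional variance, given any collection of other variables, is thus at least $c$.

Let $i\le n<R_i$ and let $G=(X_{t-n}^{t-1},Y_t)$. Then $G$ determines $N_i(t)$. On the event $N_i(t)=1$, we have $\tau_t=\hat\tau_t\tau_{t-R_i}$, where $\hat\tau_t$ has mean $\tanh\gamma_i$ and is independent of $(G,\tau_{t-R_i})$. The chain rule and Pinsker's inequality give
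\begin{align}
I(X_t;\tau_{t-R_i}\mid X_{t-n}^{t-1})&\ge I(\tau_t;\tau_{t-R_i}\mid G)\nonumber\\
&\ge\tfrac12\tanh^2\!\gamma_i\,\big\langle N_i(t)\,{\rm Var}(\tau_{t-R_i}\mid G)\big\rangle\ \ge\ \frac{c\,2^{-i}}{R_i}.
\label{step}
\end{align}
The left side is at most $\Delta_n$. For $r=\lfloor R_i/2\rfloor$, we also have
\begin{equation}
I_r\ge\sum_{t=r+i+1}^{R_i}I(X_t;X_{\le0}\mid X_{r+1}^{t-1}).
\end{equation}
This sum has at least $R_i/4$ terms, and Eq.~(\ref{step}) bounds each from below. By monotonicity in $r$,
\begin{equation}
I_r\ge c\,2^{-i}\quad\text{and}\quad\sum_{n\ge r}\Delta_n\ge c\,2^{-i}\qquad\text{for all }r\le R_i/2 .
\label{slow}
\end{equation}

Take one value of $c$ that works in both Eqs.~(\ref{corr}) and (\ref{slow}). Given a sequence $\epsilon_r\to0$, choose $j_i$ so large that $\epsilon_r\le c\,2^{-i-1}$ for all $r\ge R_i/2$. For $R_i/2\le r\le R_{i+1}/2$, Eq.~(\ref{slow}) with index $i+1$ shows that both quantities are at least $\epsilon_r$.

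It remains to make the source a Markov chain. Before restarting, the variables
\begin{equation}
\big(Y_t,\ \tau_t,\ \kappa_t,\ \kappa_{t+1},\ \zeta_{t-r_0},\dots,\zeta_t,\ \zeta'_{t-r_0},\dots,\zeta'_t\big)
\end{equation}
form a Markov chain with uniform stationary law. After restarting, they form a chain with a strictly positive transition matrix. The state $X_t$ is a function of this larger state and is uniform on its $16$ values. All these values thus have equally many preimages, and we can relabel the larger state as $(X_t,X_t^*)$. The data in $V$ do not involve $X^*$. The maximizer for the larger system is therefore $\mu$ together with independent uniform $X_t^*$, which has the same $I_r$ and $\Delta_n$.

\begin{theorem}\label{T3}
There is a stationary finite Markov chain with strictly positive transition matrix, and a function $\tau$ of its state whose successive values are independent fair signs, with the following property. For every sequence $\epsilon_r\to0$, there is a data set, of unbounded order, whose stationary maximizer $\mu$ satisfies
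\[
I_r\ge\epsilon_r\quad\text{and}\quad\sum_{n\ge r}\Delta_n\ge\epsilon_r\qquad\text{for all large }r .
\]
Moreover $\av{\tau_0}_\mu=0$, and $\av{\tau_0\tau_r}_\mu\ge\epsilon_r/\sqrt r$ for infinitely many $r$.
\end{theorem}

\section{Discussion}

For a restartable source, the passage from data to a time-homogeneous law of motion does not need a finite transfer matrix. Every data set selects a single stationary process, and Eq.~(\ref{homog}) bounds the total error of using its transition probabilities in a finite window. The bound depends on the source alone, so it is unaffected by further measurements. When the order is unbounded, the transition probabilities may depend on the whole past, but the errors $\Delta_n$ of their Markov approximations are summable.

Theorem~\ref{T3} shows that this series can converge arbitrarily slowly. The same is true of the series in Eq.~(\ref{homog}), whose $t$th term is at least $\Delta_{t-1}$. The theorem also qualifies the view, expressed in Ref.~\cite{LP}, that the method introduces only those correlations that the data warrant. In the example, the source obeys an ordinary master equation and every datum is exact. Each constraint $\av{F_j}=0$ with $j\ge1$ reports that a combination of correlations vanishes. These reports together lead to correlations at arbitrarily long lags in a signal that has none. Long memory in an inferred model is therefore not, by itself, evidence of long memory in the system.

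Three questions remain open here. The example uses observables involving unboundedly many times, with specially chosen coefficients. We do not know whether two-time data from a positive Markov chain can already produce slow mixing. For data of unbounded order, we have bounded the number of exceptional times in Theorem~\ref{T2}(b), but have not shown that they lie near the ends of the window. Finally, splicing uses linear equality constraints, so the general nonlinear constraints of Ref.~\cite{LP} are not covered.

\begin{thebibliography}{99}
\bibitem{jaynes} E.~T. Jaynes, Annu. Rev. Phys. Chem. \textbf{31}, 579 (1980).
\bibitem{review} P.~D. Dixit \emph{et al.}, J. Chem. Phys. \textbf{148}, 010901 (2018); arXiv:1711.03450.
\bibitem{ge} H.~Ge, S.~Press\'e, K.~Ghosh and K.~A. Dill, J. Chem. Phys. \textbf{136}, 064108 (2012); arXiv:1106.4212.
\bibitem{LP} J.~Lee and S.~Press\'e, \emph{A derivation of the master equation from path entropy maximization}, J. Chem. Phys. \textbf{137}, 074103 (2012).
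\bibitem{JH} J.~Justesen and T.~H{\o}holdt, IEEE Trans. Inf. Theory \textbf{30}, 665 (1984).
\bibitem{CCC} I.~Csisz\'ar, T.~M. Cover and B.-S. Choi, IEEE Trans. Inf. Theory \textbf{33}, 788 (1987).
\bibitem{kir} O.~Kiriukhin, \emph{Entropy-rate selection for partially observed processes}, arXiv:2604.10752.
\bibitem{KLS} T.~Kuna, J.~L. Lebowitz and E.~R. Speer, J. Stat. Phys. \textbf{129}, 417 (2007); arXiv:math-ph/0612075.
\bibitem{koralov} L.~Koralov, Lett. Math. Phys. \textbf{71}, 135 (2005); see also arXiv:0903.0433.
\bibitem{PQS} K.~Petersen, A.~Quas and S.~Shin, \emph{Measures of maximal relative entropy}, arXiv:math/0203072.
\bibitem{OMN} K.~O'Connor, K.~McGoff and A.~B. Nobel, \emph{Estimation of stationary optimal transport plans}, arXiv:2107.11858.
\bibitem{lalley} S.~P. Lalley, Ann. Probab. \textbf{14}, 1262 (1986).
\bibitem{CFF} F.~Comets, R.~Fern\'andez and P.~A. Ferrari, Ann. Appl. Probab. \textbf{12}, 921 (2002).
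\bibitem{SS} For rigorous forms of this argument, see B.~Simon and A.~D. Sokal, J. Stat. Phys. \textbf{25}, 679 (1981).
\bibitem{CF} J.~P. Crutchfield and D.~P. Feldman, Chaos \textbf{13}, 25 (2003); arXiv:cond-mat/0102181.
\bibitem{RS} V.~A. Rokhlin and Ya.~G. Sinai, Dokl. Akad. Nauk SSSR \textbf{141}, 1038 (1961).
\bibitem{csiszar} I.~Csisz\'ar, Ann. Probab. \textbf{3}, 146 (1975).
\end{thebibliography}

\end{document}
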